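\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathbb{P}_S}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Efficient Indirect Inference with Fewer Simulations than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For models with discontinuous simulated outcomes, the indirect inference estimator of Frazier, Oka and Zhu (2019) has asymptotic variance $(1+1/R)\Sigma$ when each evaluation of the criterion uses $R$ simulations for each of the $n$ observations. We construct a derivative-based estimator with variance $\Sigma$ that makes only $o(n)$ simulator calls in total, optimisation included. If the model has smoothness $s$ in its $d$ covariates and latent variables, then $N$ calls suffice as soon as $N/n^{d/(2s+d)}\to\infty$, and this condition is necessary in the minimax sense. We also determine the minimax rate for every smaller budget $N\to\infty$, where two further regimes appear. The lower bounds cover all estimators, including those that choose their simulations adaptively. In Gaussian dynamic discrete choice models, $n^{\epsilon}$ calls suffice for any $\epsilon>0$.
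\end{abstract}

\section{Introduction}

The method of simulated moments (McFadden, 1989; Pakes and Pollard, 1989) and indirect inference (Gouri\'eroux, Monfort and Renault, 1993) replace intractable expectations by averages over artificial data. This has a statistical cost. With $n$ observations and $R$ independent simulations per observation, the asymptotic variance is $(1+1/R)\Sigma$, where $\Sigma$ is the variance under exact integration. We call an estimator \emph{efficient} if it attains $\Sigma$.

When outcomes are discrete, the simulated criterion is also a step function of the parameters. Bruins, Duffy, Keane and Smith (2018) and Forneron (2023) deal with this by smoothing. Frazier, Oka and Zhu (2019; hereafter FOZ) instead apply a change of variables at the points where the simulated outcome jumps, which gives unbiased derivatives without a bandwidth. Their main result, Theorem 3, is asymptotic normality with the factor $1+1/R$. Efficiency therefore requires $R\to\infty$, so that every iteration of the optimiser uses many more simulations than there are observations.

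Several authors have studied this cost. The closest work is Evdokimov (2016), who obtains efficiency from one draw per observation by modifying the standard estimators. Forneron (2019) uses scrambled quasi-Monte Carlo draws. Without covariates these make the simulation noise negligible, while with covariates they remove the part that is a function of the shocks alone. For likelihood estimation, Lee, Liao, Seo and Shin (2026) and Mendes (2026) analyse stochastic gradient methods under a total budget of $N$ simulated scores. Their variances contain a term of order $1/N$, which is negligible when $N/n\to\infty$. These results leave open how small the budget can be.

This paper answers that question. We count the total number $N$ of simulator calls and prove three results.

First, an explicit Gauss--Newton procedure is efficient with $N=Rn$ for every $R>0$, and also for some $R\to0$. This requires no smoothness in the covariates or the latent variables, and one derivative fewer in the parameters than FOZ assume.

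Second, suppose that the model has smoothness $s$ in its $d_x$ covariates and $d_v$ latent variables. Put $d=d_x+d_v$ and $N^*=n^{d/(2s+d)}$. The term $1/R=n/N$ is then replaced, in order of magnitude, by
\begin{equation}\label{kappa}
\kappa_n=
\begin{cases}
(N^*/N)^{1+2s/d}, & N\ge N^*,\\
N^*/N, & n^{d_v/(2s+d)}\le N\le N^*,\\
nN^{-1-2s/d_v}, & N\le n^{d_v/(2s+d)}.
\end{cases}
\end{equation}
In particular, our estimator is efficient when $N/N^*\to\infty$.

Third, no estimator can improve on \eqref{kappa} uniformly over models of smoothness $s$, however it chooses its simulations.

The numerical ingredients are classical. We use the random quadrature of Ermakov and Zolotukhin (1960) within strata, as in Haber (1969); see Chopin and Gerber (2022) for a recent treatment of such rules. Refining the simulation between iterations is an idea found in Pasupathy (2010) and Kristensen and Salani\'e (2017). The optimal error of randomised integration is $N^{-1/2-s/d}$ (Bakhvalov, 1959; Novak, 1988), and equating it with $n^{-1/2}$ suggests the value of $N^*$. However, a lower bound for integration is not a lower bound for estimation, because the observed data are informative about the simulator. Indeed, inside the middle regime of \eqref{kappa} our estimator converges faster than $N^{-1/2-s/d}$. It does so by retaining a few clusters of observations and spending the whole budget on them.

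Section 2 introduces the model and recalls the result of FOZ. Section 3 constructs the estimator, and Section 4 states the upper and lower bounds. Section 5 applies them to discrete choice models, and Section 6 discusses their scope. The proofs are in the appendix.

\section{Model, Examples and Standard Indirect Inference}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\Phi$ for the standard normal distribution function. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ free of $n$ and $N$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Limits are taken as $n\to\infty$, with a deterministic budget $N=N_n\to\infty$.

\subsection{Model and Examples}

Let $x\in\R^{d_x}$ be an observed covariate with unknown law. Let $v\in\R^{d_v}$ be a latent variable with known law $\nu$, and let $u$ be uniform on $(0,1)$. The three are independent, and $w=(x,v)\in\R^d$. We take $d_x\ge0$ and $d_v\ge1$; a model without a latent variable is covered by adding one that has no effect.

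As in Assumption 3 of FOZ, the outcome is a step function of $u$:
\begin{equation}\label{model}
y=\sum_{j=0}^J\alpha_j\ind\big[c^j(w,\theta)<u\le c^{j+1}(w,\theta)\big],
\qquad 0=c^0\le c^1\le\dots\le c^{J+1}=1.
\end{equation}
Here $\theta\in\Theta\subset\R^{d_\theta}$, and the known values $\alpha_j$ may be vectors and need not be distinct. Put $p_j=c^{j+1}-c^j$.

A \emph{call} evaluates the critical point functions $c^j$, and their $\theta$-gradients where these exist, at one pair $(w,\theta)$. These are the quantities that the method of FOZ uses for each simulated outcome.

\paragraph{Example 1 (Dynamic Binary Choice).}
For $t=1,\dots,T$, let
\[
y_t=\ind[\theta_1y_{t-1}+x_t'\theta_2+\epsilon_t>0],\qquad y_0=\epsilon_0=0,
\]
where the innovations $\epsilon_t-\rho\epsilon_{t-1}$ are independent standard normal. The outcome is the path $(y_1,\dots,y_T)$, or its last few coordinates if the initial periods are unobserved. \hfill$\Box$

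\paragraph{Example 2 (Ordered Probit with Individual Effects).}
For $t=1,\dots,T$, let $y_t=a$ when $\delta_a<x_t'\theta_1+\theta_2v+\epsilon_t\le\delta_{a+1}$. Here $v,\epsilon_1,\dots,\epsilon_T$ are independent standard normal. The extreme thresholds are $\pm\infty$, and the finitely many others are parameters. \hfill$\Box$

\medskip
Section 5 writes both examples in the form \eqref{model}.

\subsection{Standard Indirect Inference}

The auxiliary model is given by a moment function $m(y,x,\beta)\in\R^{d_\beta}$, with $\beta\in\mathcal B\subset\R^{d_\beta}$. Its regressors may be functions of $x$ or lagged components of $y$. Let $\hat\beta$ minimise $\|\sum_{i=1}^n m(y_i,x_i,\beta)\|$, and define
\[
\psi(w,\theta,\beta)=\sum_{j=0}^Jm(\alpha_j,x,\beta)p_j(w,\theta),\qquad
\mu(x,\theta,\beta)=\int\psi\,d\nu,\qquad
M(\theta,\beta)=\E\mu(x,\theta,\beta).
\]
The function $\psi$ is the average over $u$ of the change of variables moment of FOZ. One call gives $\psi$ and $\partial_\theta\psi$.

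Let $\theta^0$ be the true parameter, let $M(\theta^0,\beta^0)=0$, and let $\Omega$ be the limit of the weighting matrices $\Omega_n$. Put
\begin{gather*}
\xi_i=m(y_i,x_i,\beta^0)-\mu(x_i,\theta^0,\beta^0),\qquad \Xi=\E\xi_i\xi_i',\\
\Delta=\partial_\theta M(\theta^0,\beta^0),\qquad
\Lambda=\partial_\beta M(\theta^0,\beta^0),\qquad
A=(\Delta'\Omega\Delta)^{-1}\Delta'\Omega,\qquad \Sigma=A\Xi A'.
\end{gather*}
The Lagrange multiplier (LM) estimator of FOZ makes $nR$ calls per evaluation of its criterion. Their Theorem 3 gives the limit $\mathcal N(0,(1+1/R)\Sigma)$ for fixed $R$, and $\mathcal N(0,\Sigma)$ when $R$ grows like a positive power of $n$.\footnote{FOZ define $\Xi$ through the difference between a simulated and an observed moment, which gives twice our matrix. The factor $1+1/R$ is correct with our normalisation, and all comparisons below use it.} The variance of their Wald estimator is obtained on replacing $\Omega$ by $(\Lambda^{-1})'\Omega\Lambda^{-1}$. Since $\Lambda$ can be estimated from the data alone, our results cover both variances.

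\section{A Stratified Indirect Inference Approach}

\subsection{Assumptions}

All functions are Borel measurable.

\begin{assumption}\label{A1}\leavevmode
\begin{itemize}
\item[(a)] The data $(x_i,y_i)$, $i\le n$, are iid from \eqref{model} at $\theta^0$. The sets $\Theta$ and $\mathcal B$ are compact.
\item[(b)] Each $c^j(w,\cdot)$ is continuous on $\Theta$. On a fixed neighbourhood of $\theta^0$ it is continuously differentiable, with $\|\partial_\theta c^j\|\le\bar c(w)$.
\item[(c)] Each $m(\alpha_j,x,\cdot)$ is continuous on $\mathcal B$ and bounded in norm by $\bar m(x)$. Moreover, $\E\bar m^2<\infty$ and $\E[\bar m\bar c]<\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}\leavevmode
\begin{itemize}
\item[(a)] The point $\beta^0$ is interior and is the only zero of $M(\theta^0,\cdot)$. On a fixed neighbourhood of $\beta^0$, $m$ is continuously differentiable in $\beta$, with $\E\sup_\beta\|\partial_\beta m(y,x,\beta)\|<\infty$. The matrix $\Lambda$ is non-singular.
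\item[(b)] The point $\theta^0$ is interior and is the only zero of $M(\cdot,\beta^0)$. The matrix $\Delta$ has rank $d_\theta$.
\item[(c)] $\Omega_n\pto\Omega$, which is positive definite.
\end{itemize}
\end{assumption}

These are the conditions of FOZ, with the identification of $\theta^0$ and the source of randomness in $c^j$ made explicit. We do not need their second derivatives or the strict positivity of $p_j$.

To measure smoothness in $w$ we use nested partitions. For $k\ge1$, cut $\R$ at the points $t$ with $t/(1+|t|)\in2^{1-k}\mathbb Z$, assigning each cut point to the interval on its right. This gives $2^k$ intervals. Their products in $\R^d$ are the \emph{cells of level $k$}, and their products in $\R^{d_x}$ are the \emph{covariate cells}.

Fix an integer $\ell\ge0$. Let $\Pi_k$ be the set of functions that are polynomials of degree at most $\ell$ on each bounded cell of level $k$, and constant on each unbounded one. We call $(r_k)$ a \emph{residual sequence} if, for all $k$, $j$ and $\theta\in\Theta$, some $P\in\Pi_k$ satisfies $|p_j(w,\theta)-P(w)|\le r_k(w)$ for all $w$. We then write
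\[
e_k^2=\E\big[\bar m(x)^2r_k(w)^2\big].
\]

\begin{assumption}[Smoothness $s>0$]\label{A3}
There is a residual sequence with $e_k=O(2^{-ks})$.
\end{assumption}

By Lemma \ref{Lapprox}, Assumption \ref{A1} alone gives a residual sequence with $e_k\to0$. The same lemma shows that Assumption \ref{A3} holds if
\begin{equation}\label{holder}
s\le\ell+1,\qquad \sup_{j,\theta}\|p_j(\cdot,\theta)\|_{C^s(\R^d)}<\infty,\qquad
\E\big[\bar m(x)^2(1+\|w\|)^{4s}\big]<\infty.
\end{equation}
Here the H\"older norm bounds the derivatives up to order $\lceil s\rceil-1$, and the H\"older constants of exponent $s+1-\lceil s\rceil$ of the highest ones. The covariates may be discrete or unbounded, and $m$ need not be smooth in $x$.

\subsection{Simulated Moments}

Put $q=1+(J+1)d_\beta\binom{d+\ell}{\ell}$. A \emph{design} consists of a final level $\bar k$, with $G=2^{\bar k}$, a set $S$ of retained observations, and numbers $L_k$ satisfying $8qL_{\bar k}\le N$. We use two kinds.

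\paragraph{Full design.} Take $S=\{1,\dots,n\}$ and $L_k=2^{kd}$, and let $\bar k$ be as large as the budget permits. Put $\bar n=n$.

\paragraph{Block design.} Choose positive integers $b\le n/G^{d_x}$ and $K\le B:=\lceil2n/b\rceil$. Within each covariate cell of level $\bar k$, divide the observations, in index order, into blocks of size $b$ and at most one smaller block. There are at most $n/b+G^{d_x}\le B$ blocks, and we add empty ones to make exactly $B$. Let $S$ be the union of $K$ blocks sampled uniformly without replacement. Put $L_k=K2^{kd_v}$ and $\bar n=nK/B$, so that $Kb/3\le\bar n\le Kb/2$.

\medskip
Let $\PS$ denote the average over $i\in S$. Let $\Q$ be the product of the empirical law of $(x_i)_{i\in S}$ with $\nu$. In both designs, at most $L_k$ cells of level $k\le\bar k$ have positive $\Q$-mass.

For such a cell $C$, let $\Q_C$ be $\Q$ conditioned on $C$. Let $V_C\subset L^2(\Q_C)$ be spanned by $1$ and the coordinates of $m(\alpha_j,x,\hat\beta)P(w)$, for $0\le j\le J$ and $P\in\Pi_k$. Its dimension $q_C$ is at most $q$. Choose an orthonormal basis $\varphi_1=1,\varphi_2,\dots,\varphi_{q_C}$.

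For a function $h$, let $D_h(w_1,\dots,w_{q_C})$ be the determinant with columns $(h(w_a),\varphi_2(w_a),\dots,\varphi_{q_C}(w_a))'$. Draw nodes from the density $D_1^2/q_C!$ with respect to $\Q_C^{\otimes q_C}$, and set $T_Ch=D_h/D_1$. This is the Ermakov--Zolotukhin rule. It is a weighted sum of $q_C$ values of $h$, with weights summing to one. Its nodes and weights are found without any calls.

Let $\bar T_Ch$ average $\lceil L_k\Q(C)\rceil$ independent copies of $T_Ch$, with independent nodes across cells. Applying the rule to each coordinate, define
\[
\hat M_k(\theta)=\sum_C\Q(C)\,\bar T_C\psi(\cdot,\theta,\hat\beta)-\PS m(y,x,\hat\beta).
\]
Its counterpart under exact integration is
\[
M_S(\theta)=\PS\big[\mu(x,\theta,\hat\beta)-m(y,x,\hat\beta)\big].
\]

\begin{proposition}\label{P1}
Suppose that Assumption \ref{A1} holds. Let $(r_k)$ be a residual sequence, $k\le\bar k$ and $\theta\in\Theta$. Computing $\hat M_k(\theta)$ takes at most $2qL_k$ calls. Conditionally on the data and a non-empty $S$, its mean is $M_S(\theta)$ and its mean squared error is at most
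\[
(J+1)^2L_k^{-1}\int\bar m^2r_k^2\,d\Q.
\]
\end{proposition}

\subsection{The Estimator}

\paragraph{Step 1 (Pilot).} Put $n_0=\min(n,\lfloor N^{1/3}\rfloor)$. Draw $\tilde v_1,\dots,\tilde v_{n_0}$ independently from $\nu$, and set
\[
M_0(\theta)=n_0^{-1}\sum_{i\le n_0}\psi\big((x_i,\tilde v_i),\theta,\hat\beta\big).
\]
Let $\check\theta$ minimise $\|M_0\|$ over the first $n_0$ terms of a fixed dense sequence in $\Theta$. Put $\hat\Delta=\partial_\theta M_0(\check\theta)$ and $\hat A=(\hat\Delta'\Omega_n\hat\Delta)^{-1}\hat\Delta'\Omega_n$.

\paragraph{Step 2 (One iteration per level).} Put $k_0=\lfloor\bar k/2\rfloor$ and $\theta_{k_0}=\check\theta$. Using fresh nodes at each level, compute
\begin{equation}\label{GN}
\theta_k=\theta_{k-1}-\hat A\hat M_k(\theta_{k-1}),\qquad k=k_0+1,\dots,\bar k.
\end{equation}
If the right-hand side is outside $\Theta$, keep $\theta_k=\theta_{k-1}$. The estimator is $\hat\theta=\theta_{\bar k}$.

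\medskip
We set $\hat A=0$ if it is undefined, and $\hat\theta=\check\theta$ if $S$ is empty. Since $L_{k-1}\le L_k/2$, the two steps make at most $N^{2/3}+4qL_{\bar k}\le N$ calls for $N\ge8$. No starting value is required, and we do not assume that an optimiser has found a root.

\section{Asymptotic Properties}

Recall that $N^*=n^{d/(2s+d)}$ and that $\kappa_n$ is defined by \eqref{kappa}.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] There is a sequence $R_n\to0$, depending on the model, such that the full design with any budget $N\ge R_nn$ gives
\begin{equation}\label{eff}
\sqrt n(\hat\theta-\theta^0)\dto\mathcal N(0,\Sigma).
\end{equation}
In particular, \eqref{eff} holds for $N=\lfloor Rn\rfloor$ with any fixed $R>0$.
\item[(ii)] If Assumption \ref{A3} also holds, the full design gives
\[
\sqrt n(\hat\theta-\theta^0)=\frac1{\sqrt n}\sum_{i=1}^nA\xi_i+o_p(1)+O_p\big((N^*/N)^{1/2+s/d}\big).
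\]
Hence \eqref{eff} holds whenever $N/N^*\to\infty$.
\item[(iii)] If Assumption \ref{A3} holds and $N\le N^*$, then for every $a_n\to\infty$ there is a block design with $\bar n\ge n/(a_n\kappa_n)$ for large $n$ and
\[
\sqrt{\bar n}(\hat\theta-\theta^0)\dto\mathcal N(0,\Sigma).
\]
\end{itemize}
\end{theorem}

The design in part (iii) is given in \eqref{choice}. It uses the value of $s$, whereas the full design does not.

To show that Theorem \ref{T1} is sharp, it is enough to consider binary outcomes. Let $\mathcal P_s$ be the class of models with $w$ uniform on $[0,1]^d$, $\Theta=[-\frac14,\frac14]$, $|\theta^0|\le\frac18$, and
\begin{equation}\label{class}
y=\ind\big[u>\tfrac12-\theta-f(w)\big],\qquad
f\in C_c^\infty(\R^d),\quad \sup|f|\le\tfrac18,\quad \|f\|_{H^s}\le1.
\end{equation}
Here $\|f\|_{H^s}^2=\int(1+\|\omega\|^2)^s|\hat f(\omega)|^2d\omega$ is the squared Sobolev norm. Take $m=y-\beta$, $\mathcal B=[0,1]$, $\Omega_n=1$ and $\ell\ge s-1$. Every member then satisfies Assumptions \ref{A1}--\ref{A3}, as checked in the proof of Corollary \ref{C1}, and $\frac3{16}\le\Sigma\le\frac14$.

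An \emph{estimator with budget $N$} is any measurable, possibly randomised, procedure that knows the class, sees the data and makes at most $N$ calls. Each call may depend on the data and on all earlier answers. The procedure need not use an auxiliary model.

\begin{theorem}\label{T2}
There is a constant $c>0$, depending only on $(s,d_x,d_v)$, such that for every budget $N\to\infty$, every sequence $\tilde\theta$ of estimators with that budget, and every $z>0$,
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_s}
P\left(|\tilde\theta-\theta^0|\le z\sqrt{\frac{1+c\kappa_n}{4n}}\right)\le2\Phi(z)-1.
\]
\end{theorem}

Thus no estimator is uniformly more concentrated than a normal variable whose variance is inflated by $1+c\kappa_n$. The upper and lower bounds combine as follows.

\begin{corollary}\label{C1}
Consider estimators with budget $N\to\infty$.
\begin{itemize}
\item[(a)] There is one for which the distribution function of $\sqrt{n/\Sigma}\,(\tilde\theta-\theta^0)$ converges to $\Phi$, uniformly over $\mathcal P_s$, if and only if $N/N^*\to\infty$.
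\item[(b)] Let $\rho_n>0$. There is one with $\sup_{P\in\mathcal P_s}P(|\tilde\theta-\theta^0|>\rho_n)\to0$ if and only if $n\rho_n^2/(1+\kappa_n)\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
Write $R=N/n\asymp n^\delta$. Theorem 3 of FOZ gives efficiency for $\delta>0$, counting a single evaluation of the criterion. Theorem \ref{T1} gives it for $\delta\ge0$, counting the whole computation. Under smoothness $s$ the range extends to $\delta>-2s/(2s+d)$, and Corollary \ref{C1} shows that the endpoint cannot be included uniformly over $\mathcal P_s$.
\end{remark}

\begin{remark}
Standard errors require only $n_0$ further calls, which fit within the budget for $N\ge27$. For each pilot observation draw a second latent value, and let $\psi_i$ and $\psi_i^*$ be the two values of $\psi$ at $(\check\theta,\hat\beta)$. Put $m_i=m(y_i,x_i,\hat\beta)$, and let $\hat\Xi$ be the symmetric part of $n_0^{-1}\sum_i(m_i-\psi_i)(m_i-\psi_i^*)'$. The summands are continuous in the parameters, are bounded by $4\bar m^2$, and have mean $\Xi$ at $(\theta^0,\beta^0)$. The uniform law of large numbers therefore gives $\hat A\hat\Xi\hat A'\pto\Sigma$. If $\Xi$ is non-singular, the choice $\Omega_n=\hat\Xi^{-1}$ yields $\Sigma=(\Delta'\Xi^{-1}\Delta)^{-1}$.
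\end{remark}

\section{Illustrative Example: Discrete Choice Models}

Example 1 contains the three Monte Carlo models of FOZ. To put it in the form \eqref{model}, we use the decomposition of Stern (1992). The covariance matrix $V(\rho)$ of $(\epsilon_1,\dots,\epsilon_T)$ is positive definite and polynomial in $\rho$. By compactness, $V(\rho)\succeq2\sigma^2I$ on $\Theta$ for some $\sigma>0$. Hence $H(\rho)=(V(\rho)-\sigma^2I)^{1/2}$ is smooth, and the errors have the law of $H(\rho)v+\sigma\tilde\epsilon$ for independent standard normal vectors $v$ and $\tilde\epsilon$. Given $w$, a path $a\in\{0,1\}^T$, with $a_0=0$, has probability
\[
p_a(w,\theta)=\prod_{t=1}^T\Phi\Big((2a_t-1)\big[\theta_1a_{t-1}+x_t'\theta_2+(H(\rho)v)_t\big]/\sigma\Big).
\]
In Example 2 the corresponding probability is
\[
p_a(w,\theta)=\prod_{t=1}^T\big[\Phi(\delta_{a_t+1}-x_t'\theta_1-\theta_2v)-\Phi(\delta_{a_t}-x_t'\theta_1-\theta_2v)\big].
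\]
In both cases, cumulative sums over the paths give the functions $c^j$.

Use linear probability regressions on current and lagged covariates and lagged outcomes as the auxiliary model. Suppose that $x$ has moments of all orders, that $\Theta$ and $\mathcal B$ are compact, and that Assumption \ref{A2} holds. We may take $\bar m\lesssim1+\|x\|^2$ and $\bar c\lesssim1+\|w\|$. Every $w$-derivative of $p_a$ is bounded uniformly in $\theta$, so \eqref{holder} holds with $s=\ell+1$ for every $\ell$.

Given $\epsilon>0$, choose $\ell+1\ge d/(2\epsilon)$. Then $d/(2s+d)<\epsilon$, and Theorem \ref{T1}(ii) shows that \emph{a total of $\lceil n^\epsilon\rceil$ calls gives the efficient limit \eqref{eff}}.

To see the effect of the block design, take Example 2 with five periods, one regressor and $\ell=1$. Then $(d_x,d_v,s)=(5,1,2)$ and $N^*=n^{3/5}$. With $N\asymp n^{3/10}$, independent draws have error of order $n^{-3/20}$. The full design guarantees $n^{-5/20}$. The block design guarantees $n^{-7/20}$, up to an arbitrarily slowly growing factor.

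\section{Discussion}

Efficient indirect inference with discrete outcomes needs only a vanishing number of simulations per observation. Under smoothness $s$, the minimax rate with $N$ calls is $\sqrt{(1+\kappa_n)/n}$.

The results are asymptotic in fixed dimension, and we have not studied finite-sample performance. The constant $q$ grows quickly with $d$ and $\ell$. The budget counts calls but not the work of reading the data or generating nodes, so it is most relevant when solving the structural model is the dominant cost. The lower bound is a worst-case statement, and particular models, such as those of Section 5, can be easier. Finally, we treat independent units with finitely many outcomes, which includes short panels but not a single long time series.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakhvalov, N. S. (1959): ``On the approximate calculation of multiple integrals,'' \emph{Vestnik Moskovskogo Universiteta}, 4, 3--18.

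Bruins, M., J. A. Duffy, M. P. Keane and A. A. Smith (2018): ``Generalized indirect inference for discrete choice models,'' \emph{Journal of Econometrics}, 205, 177--203.

Chopin, N. and M. Gerber (2022): ``Higher-order stochastic integration through cubic stratification,'' arXiv:2210.01554.

Dupont, T. and R. Scott (1980): ``Polynomial approximation of functions in Sobolev spaces,'' \emph{Mathematics of Computation}, 34, 441--463.

Ermakov, S. M. and V. G. Zolotukhin (1960): ``Polynomial approximations and the Monte-Carlo method,'' \emph{Theory of Probability and Its Applications}, 5, 428--431.

Evdokimov, K. (2016): ``Efficient estimation with a finite number of simulation draws per observation,'' presentation slides, Princeton University.

Forneron, J.-J. (2019): ``A scrambled method of moments,'' arXiv:1911.09128.

Forneron, J.-J. (2023): ``Noisy, non-smooth, non-convex estimation of moment condition models,'' arXiv:2301.07196.

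Frazier, D. T., T. Oka and D. Zhu (2019): ``Indirect inference with a non-smooth criterion function,'' \emph{Journal of Econometrics}, 212, 623--645; arXiv:1708.02365.

Gouri\'eroux, C., A. Monfort and E. Renault (1993): ``Indirect inference,'' \emph{Journal of Applied Econometrics}, 8, S85--S118.

Haber, S. (1969): ``Stochastic quadrature formulas,'' \emph{Mathematics of Computation}, 23, 751--764.

Kristensen, D. and B. Salani\'e (2017): ``Higher-order properties of approximate estimators,'' \emph{Journal of Econometrics}, 198, 189--208.

Lee, S., Y. Liao, M. H. Seo and Y. Shin (2026): ``SAUSS: Stochastic approximation with unbiased simulated scores for limited dependent variable models,'' arXiv:2608.25304.

McFadden, D. (1989): ``A method of simulated moments for estimation of discrete response models without numerical integration,'' \emph{Econometrica}, 57, 995--1026.

Mendes, E. F. (2026): ``Inference at a computational budget for integrated likelihood models,'' arXiv:2612.23338.

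Newey, W. K. and D. McFadden (1994): ``Large sample estimation and hypothesis testing,'' \emph{Handbook of Econometrics}, 4, 2111--2245.

Novak, E. (1988): \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Springer.

Pakes, A. and D. Pollard (1989): ``Simulation and the asymptotics of optimization estimators,'' \emph{Econometrica}, 57, 1027--1057.

Pasupathy, R. (2010): ``On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization,'' \emph{Operations Research}, 58, 889--901.

Stern, S. (1992): ``A method for smoothing simulated moments of discrete probabilities in multinomial probit models,'' \emph{Econometrica}, 60, 943--952.

\endgroup

\appendix
\section*{Appendix A. Proofs of Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

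We abbreviate ``with probability approaching one'' to wpa1. We use the uniform law of large numbers in the following form (Newey and McFadden, 1994, Lemma 2.4). If a function of iid data is continuous on a compact parameter set and has an integrable envelope, then its mean is continuous and its sample averages converge to that mean uniformly in probability.

It is convenient to rewrite \eqref{kappa} as
\begin{equation}\label{median}
\kappa_n=\frac{n}{Ng^{2s}},\qquad
g=\operatorname{median}\big\{N^{1/d},\,n^{1/(2s+d)},\,N^{1/d_v}\big\}.
\end{equation}
In particular, $N^{1/d}\le g\le N^{1/d_v}$ and $g\to\infty$.

\begin{lemma}\label{Lapprox}
Under Assumption \ref{A1} there is a residual sequence with $e_k\to0$. If \eqref{holder} also holds, so does Assumption \ref{A3}.
\end{lemma}

\begin{proof}
The map $p:w\mapsto(p_j(w,\cdot))_j$ is bounded and Borel into the separable Banach space $C(\Theta)^{J+1}$ with the supremum norm. Simple functions therefore approximate it in $L^2$ of the finite measure $\bar m^2dP_w$, where $P_w$ is the law of $w$. Finite unions of cells form an algebra that generates the Borel sets, so they approximate every Borel set in this measure. Since the partitions are nested, there are maps $p^{(k)}$, constant on cells of level $k$, that converge to $p$ in $L^2$. Take $r_k=\|p-p^{(k)}\|$.

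Now assume \eqref{holder}. Approximate $p_j$ by a Taylor polynomial of degree $\lceil s\rceil-1$ on cells of diameter at most one, and by zero on the others. The error at $w$ is at most a constant times $\min(1,\operatorname{diam}C)^s$, where $C$ is the cell containing $w$.

The inverse of $t\mapsto z=t/(1+|t|)$ has derivative $(1-|z|)^{-2}$, and $1-|z|=(1+|t|)^{-1}$. If $1+|t|\le2^k/4$, then $1-|z|\ge\frac12(1+|t|)^{-1}$ throughout the interval containing $t$. That interval thus has length at most $8\cdot2^{-k}(1+|t|)^2$. If instead $1+\|w\|>2^k/4$, then $2^{-k}(1+\|w\|)^2\ge1/4$. In all cases,
\[
\min(1,\operatorname{diam}C)\le8\sqrt d\,2^{-k}(1+\|w\|)^2.
\]
We may therefore take $r_k$ to be a constant multiple of $2^{-ks}(1+\|w\|)^{2s}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P1}}]
The number of calls is at most $q\sum_C\lceil L_k\Q(C)\rceil\le2qL_k$.

We repeat the argument of Ermakov and Zolotukhin, since $D_1$ may vanish on a set of positive measure here. Expanding both determinants gives Andr\'eief's identity
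\[
\frac1{q_C!}\int\det[f_a(w_b)]\det[g_a(w_b)]\,d\Q_C^{\otimes q_C}=\det[\langle f_a,g_b\rangle]
\]
for functions in $L^2(\Q_C)$. By orthonormality,
\[
\frac1{q_C!}\int D_hD_{\tilde h}\,d\Q_C^{\otimes q_C}
=\langle h,\tilde h\rangle-\sum_{a\ge2}\langle h,\varphi_a\rangle\langle\tilde h,\varphi_a\rangle.
\]
Taking $h=\tilde h=1$ shows that the node density integrates to one. Taking $\tilde h=1$ gives $\E T_Ch=\langle h,1\rangle$. Finally, $\E(T_Ch)^2$ is the integral of $D_h^2/q_C!$ over $\{D_1\ne0\}$. Taking $\tilde h=h$ therefore gives
\[
\operatorname{Var}(T_Ch)\le\langle h,h\rangle-\sum_{a\ge1}\langle h,\varphi_a\rangle^2=\operatorname{dist}(h,V_C)^2.
\]
It follows that $\sum_C\Q(C)\bar T_Ch$ has mean $\int h\,d\Q$ and variance at most $L_k^{-1}\sum_C\Q(C)\operatorname{dist}(h,V_C)^2$.

Choose $P_j\in\Pi_k$ with $|p_j(\cdot,\theta)-P_j|\le r_k$. On each cell, the coordinates of $\sum_jm(\alpha_j,x,\hat\beta)P_j$ belong to $V_C$. This vector differs from $\psi$ by at most $(J+1)\bar mr_k$ in norm. Summing the variances over coordinates completes the proof.
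\end{proof}

The next lemma shows that the retained observations behave like a random sample of size $\bar n$.

\begin{lemma}\label{Lsample}
Suppose that Assumption \ref{A1} holds. Use the full design, or a block design with $K\to\infty$.
\begin{itemize}
\item[(a)] If $h(x,y)$ is integrable, then $\bar n^{-1}\sum_{i\in S}h(x_i,y_i)$ has mean $\E h$ and converges to it in probability. In particular, $|S|/\bar n\pto1$.
\item[(b)] Let $h(x,y,\vartheta)$ be continuous in $\vartheta$ near $\vartheta^0$, with an integrable envelope. For every $\epsilon>0$ there is $\delta>0$ such that, wpa1,
\[
\sup_{\|\vartheta-\vartheta^0\|\le\delta}\|\PS h(\vartheta)-\E h(\vartheta^0)\|\le\epsilon.
\]
\item[(c)] $\sqrt{\bar n}\,\PS\xi\dto\mathcal N(0,\Xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given the data, each index belongs to $S$ with probability $\bar n/n$. This gives the mean. If $|h|\le1$, each block total is bounded by $b$, so the sum of $K$ totals sampled without replacement has conditional variance at most $Kb^2$. As $\bar n\ge Kb/3$,
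\begin{equation}\label{bounded}
\E\Big(\bar n^{-1}\sum_{i\in S}h(x_i,y_i)-\E h\Big)^2\le\frac1n+\frac9K.
\end{equation}
The last term is absent in the full design. For integrable $h$, truncate and apply the formula for the mean to the absolute value of the remainder.

(b) Apply (a) to $h(\vartheta^0)$ and to $\sup_{\|\vartheta-\vartheta^0\|\le\delta}\|h(\vartheta)-h(\vartheta^0)\|$. The mean of the latter tends to zero with $\delta$, by dominated convergence.

(c) The set $S$ depends only on the covariates and on independent randomisation. Given the covariates and $S$, the $\xi_i$ are therefore independent and centred. By (a), $\bar n^{-1}\sum_{i\in S}\E[\xi_i\xi_i'\mid x_i]\pto\Xi$. The conditional Lindeberg sum has expectation $\E[\|\xi_1\|^2\ind\{\|\xi_1\|>\epsilon\sqrt{\bar n}\}]$, which tends to zero because $\bar n\to\infty$. Apply the Lindeberg--Feller theorem conditionally, and use $|S|/\bar n\pto1$.
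\end{proof}

We now analyse the iteration. Because the nodes are redrawn at each level, no uniform bound in $\theta$ on the simulation error is needed.

\begin{lemma}\label{Lexp}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $\bar k\to\infty$, and that $K\to\infty$ if the block design is used. For any residual sequence with $e_k\to0$ and any fixed $\gamma>0$,
\[
\hat\theta-\theta^0=A\,\PS\xi+o_p(\bar n^{-1/2})
+O_p\Big(G^{-\gamma}+L_{\bar k}^{-1/2}\sum_{k=k_0+1}^{\bar k}2^{-\gamma(\bar k-k)}e_k\Big).
\]
\end{lemma}

\begin{proof}
First, consider the preliminary estimators. The uniform law and Assumption \ref{A2}(a) give $\hat\beta\pto\beta^0$. The sample auxiliary moment is $O_p(n^{-1/2})$ at $\beta^0$, and hence also at $\hat\beta$. The difference between these two values is $(\Lambda+o_p(1))(\hat\beta-\beta^0)$, so $\hat\beta-\beta^0=O_p(n^{-1/2})$.

Since $\|\psi\|\le\bar m$, the uniform law gives $\sup_\theta\|M_0(\theta)-M(\theta,\beta^0)\|\pto0$. The pilot grids become dense, so Assumption \ref{A2}(b) gives $\check\theta\pto\theta^0$. Near $\theta^0$, the derivative $\partial_\theta\psi$ is continuous in $(\theta,\beta)$ and has the integrable envelope $2(J+1)\bar m\bar c$. We may thus differentiate under the integrals defining $\mu$ and $M$. It also follows that $\hat\Delta\pto\Delta$ and $\hat A\pto A$.

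Second, put $Z=-\hat AM_S(\theta^0)$. The $\beta$-derivative of $m(y,x,\beta)-\mu(x,\theta^0,\beta)$ is continuous near $\beta^0$, with mean zero and an integrable envelope. Lemma \ref{Lsample}(b) gives $M_S(\theta^0)=-\PS\xi+o_p(1)\|\hat\beta-\beta^0\|$. Since $\bar n\le n$,
\begin{equation}\label{Z}
Z=A\,\PS\xi+o_p(\bar n^{-1/2})=O_p(\bar n^{-1/2}).
\end{equation}

Third, put $\varepsilon_k=\hat M_k(\theta_{k-1})-M_S(\theta_{k-1})$. Apply Proposition \ref{P1} conditionally on everything that precedes level $k$. Then apply the formula for the mean in Lemma \ref{Lsample}(a) to $\bar m^2\int r_k^2\,d\nu$. This yields
\begin{equation}\label{noise}
\E\big[\|\varepsilon_k\|^2\ind\{|S|\ge\bar n/2\}\big]\le2(J+1)^2e_k^2/L_k.
\end{equation}
As $L_k\ge2^k$ and $k_0\to\infty$, we obtain $\sum_{k=k_0+1}^{\bar k}\|\varepsilon_k\|=o_p(1)$.

Finally, put $\lambda_0=2^{-2\gamma-d}$ and fix $\lambda\in(0,\lambda_0]$. Apply Lemma \ref{Lsample}(b) to $\partial_\theta\mu$, and recall that $A\Delta=I$. There is a closed ball in $\Theta$, with centre $\theta^0$ and radius $\delta\le1$, on which $\|I-\hat A\partial_\theta M_S\|\le\lambda$ wpa1. Also wpa1, $\check\theta$ lies in this ball and
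\[
\|Z\|+\|\hat A\|\sum_k\|\varepsilon_k\|\le\delta/2.
\]
Work on the intersection of these events. If $\theta_{k-1}$ is in the ball, the proposed update $\theta_k$ in \eqref{GN} satisfies
\[
\|\theta_k-\theta^0-Z\|\le\lambda\|\theta_{k-1}-\theta^0\|+\|\hat A\|\|\varepsilon_k\|.
\]
It therefore lies in the ball and is accepted. By induction this holds at every level. Now use $\|\theta_{k-1}-\theta^0\|\le\|\theta_{k-1}-\theta^0-Z\|+\|Z\|$ and iterate:
\[
\|\hat\theta-\theta^0-Z\|\le2\lambda\|Z\|+W,\qquad
W=2\lambda_0^{\bar k-k_0}+\|\hat A\|\sum_{k=k_0+1}^{\bar k}\lambda_0^{\bar k-k}\|\varepsilon_k\|.
\]
The variable $W$ does not depend on $\lambda$, which can be taken arbitrarily small. Hence $\|\hat\theta-\theta^0-Z\|\le W+o_p(\bar n^{-1/2})$. We have $\lambda_0^{\bar k-k_0}\le G^{-\gamma}$ and $L_{\bar k}/L_k\le2^{d(\bar k-k)}$. The result follows from \eqref{Z}, \eqref{noise} and Markov's inequality.
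\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
In the full design, $L_{\bar k}\asymp N$ and $G\asymp N^{1/d}$.

(i) Take the residual sequence of Lemma \ref{Lapprox} and $\gamma=d$. The last term in Lemma \ref{Lexp} is $O_p(N^{-1/2}\omega(N))$, where
\[
\omega(N)=N^{-1/2}+\sup_{k>k_0}e_k
\]
decreases to zero as $N$ increases. Put $R_n=\omega(\lceil\sqrt n\rceil)$. For large $n$, $N\ge R_nn$ implies $N\ge\lceil\sqrt n\rceil$, and so $n\omega(N)^2/N\le R_n\to0$. Lemma \ref{Lsample}(c) gives \eqref{eff}.

(ii) With $\gamma=s+d$, the last term in Lemma \ref{Lexp} is
\[
O_p(G^{-s-d}+N^{-1/2}G^{-s})=O_p(N^{-1/2-s/d}).
\]
Multiplying by $\sqrt n$ gives the stated remainder.

(iii) Here $g=\min(n^{1/(2s+d)},N^{1/d_v})$ and $\kappa_n\ge1$. Put $t=\min(a_n^{1/(2s+2)},g^{1/4})$, so that $t\to\infty$. Choose the power of two $G$ and the integers $K$ and $b$ by
\begin{equation}\label{choice}
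\frac g{2t}<G\le\frac gt,\qquad
K=\Big\lfloor\frac N{8qG^{d_v}}\Big\rfloor,\qquad
b=\Big\lceil\frac{G^{2s+d_v}}t\Big\rceil.
\end{equation}
Since $G^{d_v}\le N/t^{d_v}$, we have $K\to\infty$ and $L_{\bar k}\asymp N$. Since $G/t\ge g^{1/2}/2\to\infty$, we have $b\asymp G^{2s+d_v}/t$. Consequently,
\[
bG^{d_x}\lesssim\frac n{t^{2s+d+1}},\qquad
Kb\asymp\frac{NG^{2s}}t\asymp\frac n{\kappa_nt^{2s+1}}=o(n).
\]
The constraints $b\le n/G^{d_x}$ and $K\le B$ thus hold for large $n$. Also $\bar n\asymp Kb$ and $t^{2s+1}=o(a_n)$, so eventually $\bar n\ge n/(a_n\kappa_n)$.

Take $\gamma=s+d$ in Lemma \ref{Lexp}. From $N\le g^d\le(2G)^{4d/3}$ we get $G^{-d}\lesssim N^{-1/2}$. The last term is therefore
\[
O_p(N^{-1/2}G^{-s})=O_p\big((t\bar n)^{-1/2}\big)=o_p(\bar n^{-1/2}).
\]
Lemma \ref{Lsample}(c) completes the proof.
\end{proof}

For the lower bound we need an elementary comparison with the normal distribution.

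\begin{lemma}\label{Lgauss}
Let $X$ have a positive density $\pi$ on $\R$, and suppose that $\log\pi(z)+\mathcal Iz^2/2$ is convex for some $\mathcal I>0$. Then $\Pr(|X-a|\le r)\le2\Phi(r\sqrt{\mathcal I})-1$ for all $a\in\R$ and $r>0$.
\end{lemma}

\begin{proof}
The hypothesis is invariant under translation, so let $a=0$. Let $Y\sim\mathcal N(0,1/\mathcal I)$. The density of $|X|$ relative to that of $|Y|$ is $(e^{V(z)}+e^{V(-z)})/2$ for a convex function $V$. This ratio is convex and even, hence non-decreasing on $[0,\infty)$. Therefore $|X|$ is stochastically at least as large as $|Y|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
We place a Gaussian prior on the model. We then show that, whichever calls are made, the posterior has small curvature along some line on which $\theta$ varies.

Write $\kappa=\kappa_n$. By passing to subsequences, we may assume that either $\kappa\to0$ or $\inf\kappa>0$. We may also assume that one of the following holds throughout.
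\begin{itemize}
\item Case A: $N\ge n^{d_v/(2s+d)}$, so that $g=\max(N^{1/d},n^{1/(2s+d)})$. All $D=d$ coordinates of $w$ are called active.
\item Case B: $N<n^{d_v/(2s+d)}$, so that $g=N^{1/d_v}$. Only the $D=d_v$ coordinates of $v$ are active.
\end{itemize}
In this proof $G=\lceil32g\rceil$, and $\theta$ denotes the true parameter.

\medskip\noindent\emph{Step 1: the prior.}
Fix $\chi\in C_c^\infty((-1,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^d$. Fix a non-negative $\phi\in C_c^\infty((-1,1))$ whose integer translates sum to one, so that $\int\phi=1$. For $j\in\{-G,\dots,2G\}^D$, put $\phi_j(w)=\prod_l\phi(Gw_l-j_l)$, where the product runs over the active coordinates. These functions sum to one on the support of $\chi$.

Let $\tau=\min(n,N)^{-1/4}$ and $\sigma=\sigma_0G^{-s}$. Draw independently $\theta,\eta\sim\mathcal N(0,\tau^2)$ and $\zeta_j\sim\mathcal N(0,1)$, and set
\[
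a_j=\eta+\sigma\zeta_j,\qquad
f=\chi\sum_ja_j\phi_j=\eta\chi+\sigma\chi\sum_j\zeta_j\phi_j.
\]
At most $2^D$ supports overlap at any point. Leibniz's rule therefore gives
\[
\Big\|\chi\sum_j\zeta_j\phi_j\Big\|_{H^r}\lesssim G^r\Big(G^{-D}\sum_j\zeta_j^2\Big)^{1/2}
\]
for $r=0$ and $r=\lceil s\rceil$. H\"older's inequality in the Fourier domain extends this to $r=s$. Moreover, $G^{-D}\sum_j\zeta_j^2\pto3^D$, $\sigma\max_j|\zeta_j|\pto0$ and $\tau\to0$. We can thus fix $\sigma_0>0$, depending only on $(s,d_x,d_v)$, such that
\[
E=\{\|f\|_{H^s}\le1,\ |\theta|+\sup|f|\le\delta\}
\]
has probability tending to one for every $\delta\in(0,1/8]$. Fix such a $\delta$.

We define the experiment outside $E$ as well. Let $F(z)=\frac12+z$ for $|z|\le\delta$. Extend it so that $\log(F/(1-F))$ is continuously differentiable, and affine on each side of this interval. Then $1-F(z)=F(-z)$. The quantity $-(\log F)''$ is at most $(\frac12-\delta)^{-2}$ inside the interval, and at most $\frac14(\frac14-\delta^2)^{-2}\le(\frac12-\delta)^{-2}$ outside it. Hence
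\begin{equation}\label{convex}
\log F(z)+\tfrac12(\tfrac12-\delta)^{-2}z^2\quad\text{is convex},
\end{equation}
and the same is true with $1-F$ in place of $F$.

Draw the $x_i$ uniformly. Let the $y_i$ be conditionally independent Bernoulli variables with means $F(\theta+\int f(x_i,v)\,d\nu)$. A call at $w$ returns $f(w)$, which is equivalent to the information in a call under \eqref{class}. Extend the estimator measurably to all real answers, keeping its budget. On $E$, this experiment is that of a member of $\mathcal P_s$.

\medskip\noindent\emph{Step 2: adaptive calls.}
A call at $w$ involves only those $a_j$ with $|Gw_l-j_l|<1$ for every active $l$. Let $\hat Q$ collect these indices over all calls, so that $|\hat Q|\le2^DN$.

For a fixed index set $Q$, let $\mathcal F_Q$ be generated by the data, the estimator's randomisation and $(a_j)_{j\in Q}$. If a run has $\hat Q=Q$, induction over its calls shows that changing coefficients outside $Q$ leaves the run unchanged. Thus $\{\hat Q=Q\}$ and $\tilde\theta\ind\{\hat Q=Q\}$ are $\mathcal F_Q$-measurable. It suffices to bound the concentration of $\theta$ given $\mathcal F_Q$, uniformly over fixed $Q$ with $|Q|\le2^DN$.

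\medskip\noindent\emph{Step 3: curvature.}
Fix such a $Q$ and a number $t\in[0,2]$. Put $h(x)=\sum_{j\in Q}\int\phi_j(x,v)\,d\nu$. In addition to $\mathcal F_Q$, condition on $\eta+t\theta$ and on $a_j+t\theta$ for $j\notin Q$. This is a linear change of variables. The conditional density of $\theta$ is therefore proportional to the prior times the likelihood along the resulting line.

On this line, as functions of $\theta$:
\begin{itemize}
\item $\eta$ has slope $-t$;
\item $a_j-\eta$ has slope $t$ for $j\in Q$, and slope zero otherwise;
\item $\theta+\int f(x_i,v)\,d\nu$ has slope $1-t+th(x_i)$.
\end{itemize}
By \eqref{convex}, Lemma \ref{Lgauss} applies with
\[
\mathcal I=(\tfrac12-\delta)^{-2}\sum_{i=1}^n\big(1-t+th(x_i)\big)^2+\frac{t^2|Q|}{\sigma^2}+\frac{1+t^2}{\tau^2}.
\]
By \eqref{median}, $|Q|/\sigma^2\le2^d33^{2s}\sigma_0^{-2}Ng^{2s}\le n/(c\kappa)$ for some $c\in(0,1]$ that depends only on $(s,d_x,d_v)$. Therefore
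\begin{equation}\label{info}
\mathcal I\le\frac{4n}{(1-2\delta)^2}\Psi(t)+\frac5{\tau^2},\qquad
\Psi(t)=\frac1n\sum_{i=1}^n\big(1-t+th(x_i)\big)^2+\frac{t^2}{4c\kappa}.
\end{equation}

\medskip\noindent\emph{Step 4: choice of the line.}
We claim that $t$ can be chosen so that
\begin{equation}\label{Psi}
\Psi(t)\le\frac{1+o(1)}{1+c\kappa}.
\end{equation}
This bound will hold for all $Q$ simultaneously, on an event that depends only on the covariates and has probability tending to one. If $\kappa\to0$, take $t=0$. Now suppose that $\inf\kappa>0$.

In Case A we then have $N=O(N^*)$ and $G=O(n^{1/(2s+d)})$. Thus $nG^{-d_x}$ grows at least like a positive power of $n$. By Chernoff's inequality and a union bound, wpa1 each cube $\{x:|Gx_l-j_l|<1\text{ for all }l\le d_x\}$ contains at most $2n(2/G)^{d_x}$ observations. Since $0\le h\le1$,
\[
\frac1n\sum_ih(x_i)^2\le|Q|\,G^{-d_v}\cdot2(2/G)^{d_x}
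\le\frac{2^{2d+1}N}{G^d}\le\frac N{4g^d}\le\frac14\min(1,\kappa^{-1}).
\]
The last step uses $g^d\ge N$ and $g^{2s+d}\ge n$. If $c\kappa\le1$, take $t=2c\kappa/(1+c\kappa)\le1$. Minkowski's inequality gives
\[
\Psi(t)\le(1-t/2)^2+\frac{t^2}{4c\kappa}=\frac1{1+c\kappa}.
\]
If $c\kappa>1$, take $t=1$. Then
\[
\Psi(1)\le\frac1{4\kappa}+\frac1{4c\kappa}\le\frac1{2c\kappa}\le\frac1{1+c\kappa}.
\]

In Case B, $h$ is a constant and $h\le2^{d_v}NG^{-d_v}\le1/2$. Take $t=c\kappa/\{(1+c\kappa)(1-h)\}\le2$. The two terms of $\Psi(t)$ are at most $(1+c\kappa)^{-2}$ and $c\kappa(1+c\kappa)^{-2}$, respectively. This proves \eqref{Psi}.

\medskip\noindent\emph{Step 5: conclusion.}
Put $r=z\sqrt{(1+c\kappa)/(4n)}$. As $\kappa/n\le1/N$, we have $r^2/\tau^2\to0$. Equations \eqref{info} and \eqref{Psi} give $r\sqrt{\mathcal I}\le z/(1-2\delta)+o(1)$, uniformly in $Q$. Apply Lemma \ref{Lgauss} on each event $\{\hat Q=Q\}$ and sum over $Q$. Under the prior,
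\[
\Pr(|\tilde\theta-\theta|\le r)\le2\Phi\big(z/(1-2\delta)\big)-1+o(1).
\]
The left-hand side is at least $\Pr(E)\inf_{P\in\mathcal P_s}P(|\tilde\theta-\theta^0|\le r)$. Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
We first prove necessity. If $N/N^*$ does not diverge, then $\kappa_n\ge\kappa_0>0$ along a subsequence. Since $\Sigma\le1/4$, uniform normality would make the infimum in Theorem \ref{T2}, at $z=1$, at least $2\Phi(\sqrt{1+c\kappa_0})-1-o(1)$. This contradicts that theorem. In (b), if $n\rho_n^2/(1+\kappa_n)$ is bounded along a subsequence, apply Theorem \ref{T2} with a sufficiently large fixed $z$.

For sufficiency we check that our upper bounds are uniform over $\mathcal P_s$. Assumptions \ref{A1} and \ref{A2} hold with $\bar m=\bar c=\Delta=1$ and $\Lambda=-1$.

To verify Assumption \ref{A3}, split $f=f_1+f_2$, where $f_1$ contains the frequencies of norm at most $2^k$. Then $\|f_2\|_{L^2}\le2^{-ks}$ and $\|f_1\|_{H^{\ell+1}}\lesssim2^{k(\ell+1-s)}$. For $k\ge3$, the cells meeting $[0,1]^d$ are boxes with sides comparable to $2^{-k}$. On such a box, the Bramble--Hilbert lemma (Dupont and Scott, 1980) states that
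\[
\inf_{\deg P\le\ell}\|f_1-P\|_{L^2(C)}^2\lesssim2^{-2k(\ell+1)}\sum_{|\alpha|=\ell+1}\|\partial^\alpha f_1\|_{L^2(C)}^2.
\]
Summing over cells gives $P\in\Pi_k$ for which $r_k=|f-P|$ has $e_k\lesssim2^{-ks}$, uniformly over $\mathcal P_s$.

In this class $\hat A=1$ and the quadrature is exact for constants. Whatever the earlier iterates, the last proposed update is therefore exactly
\[
\theta^0+\PS\xi-\varepsilon_{\bar k}.
\]
The variables $\xi_i$ are bounded by one, and their conditional variances lie in $[3/16,1/4]$. By \eqref{bounded} and the conditional Berry--Esseen theorem, $\sqrt{\bar n/\Sigma}\,\PS\xi$ is asymptotically standard normal, uniformly over $\mathcal P_s$. By \eqref{noise}, $\varepsilon_{\bar k}=O_p(N^{-1/2}G^{-s})$ uniformly, both for the full design and for \eqref{choice}. As $|\theta^0|\le1/8$, the update is accepted wpa1, again uniformly.

The full design now proves (a). It also proves (b) along indices with $N>N^*$. Along the remaining indices, use \eqref{choice} with $a_n=\{n\rho_n^2/(1+\kappa_n)\}^{1/2}$. The error is then uniformly $O_p(\bar n^{-1/2})$, and $\bar n\rho_n^2\ge a_n\to\infty$.
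\end{proof}

\end{document}
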